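\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{H\arabic{Assumption}}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Uc}{\mathcal U}
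\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{A Critical Discount Rate for the Optimal Stopping\\
of Branching Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal stopping of a branching diffusion along stopping lines,
with a multiplicative reward that may depend on the labels. The motion has
Lipschitz, possibly degenerate, coefficients, and the other data are bounded and
continuous. When the discount is charged on the total length of the stopped
tree, the value function is the smallest viscosity supersolution of the elliptic
obstacle system of Kharroubi and Ocello, for every rate and every offspring law.
For rewards in $[0,1]$ and any positive rate, it is the only solution with values
in $[0,1]$. For larger rewards and offspring laws with all exponential moments,
uniformly in space, there is a finite critical rate. Above it, the value function
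is bounded and continuous, an optimal line exists, and the value function is the
only solution lying below a bounded supersolution for a smaller rate. Below it,
there is no bounded solution. If moreover the reward does not depend on the
label, the value below the critical rate is infinite on an open set, and
everywhere when the motion is nondegenerate. For the calendar-time discount used
by Kharroubi and Ocello, we show that the elliptic system must be replaced by a
parabolic one, which characterizes the value under one exponential moment.
\end{abstract}

\noindent\textbf{MSC Classification:} 60G40, 60J80, 35J60, 35B44, 49L25.

\noindent\textbf{Keywords:} Optimal stopping, branching diffusion process,
stopping line, viscosity solution, comparison principle, complete blow-up.

\section{Introduction}

Branching diffusions go back to \citet{Sk} and \citet{INW}. They model particles
that move and reproduce at random, and the expectation of a product over the
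particles solves a semilinear equation whose nonlinearity is the offspring
generating function. This fact underlies the Monte Carlo methods of \citet{HOTTW}
and \citet{AC}, and the control theory of \citet{Ni} and \citet{Cl}. Finite
horizon control of interacting populations is treated in \citet{Oc}.

To stop such a process one branch at a time, one uses stopping lines
\citep[see][]{Ch}. \citet{CGM} considered an optimal stopping problem for
branching Brownian motion, and \citet{KP} optimized over the stopping lines of a
fragmentation. The work closest to ours is \citet{KO}. There, a particle with
label $i$ stopped at $x$ contributes a factor $g_i(x)$ to the reward, and the
problem is associated with the system
\begin{equation}\label{eq:P}
\min\Big\{(\alpha+\gamma)u_i-\Lc u_i
-\alpha\sum_{k\ge0}p_k\prod_{\ell=0}^{k-1}u_{i\ell}\ ;\ u_i-g_i\Big\}=0 .
\end{equation}
Here $\Lc$ generates the motion, $\alpha$ is the branching rate, $(p_k)$ is the
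offspring law and $\gamma$ is the discount rate. The main result of that paper
identifies the value function with the unique viscosity solution of
\eqref{eq:P} below an explicit constant. It assumes a large discount rate,
uniformly continuous data and a bound on the moments of $(p_k)$. We know of no
later result on this system.

That statement needs two repairs, which we justify in Remark~\ref{rem:KO}. Its
moment assumption forces $p_0\equiv1$, so that no particle has offspring.
Moreover, its reward discounts each stopped particle by the calendar time at
which it is stopped, and the resulting value function need not solve
\eqref{eq:P}. The system \eqref{eq:P} corresponds to a discount on the total
length of the stopped tree. We treat both discounts, for Lipschitz motion and
bounded continuous data.

For the length discount, the value function $v^\gamma$ is the smallest
supersolution of \eqref{eq:P}, for every $\gamma\ge0$ and every offspring law
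(Theorem~\ref{thm:visc}). Let $\B$ be the class of nonnegative families bounded
by $1$, or by a constant smaller than the uniform radius of convergence of
$\sum_k\alpha p_kr^k$. Let $\gamma_c$ be the infimum of the rates for which
$v^\gamma\in\B$. Below $\gamma_c$, the system has no solution in $\B$. Our main
result is that the characterization holds at \emph{every} rate above $\gamma_c$.
The value function is then continuous, and it is the only viscosity solution
that lies below a supersolution in $\B$ for some smaller rate
(Theorem~\ref{thm:comp}). The first contact line is optimal, with no smoothness
assumption on $v^\gamma$ (Theorem~\ref{thm:verif}).

Constant supersolutions give an explicit criterion. If a constant $C\ge1$ belongs
to $\B$ and bounds the rewards, then $v^\gamma$ is the only solution with values
in $[0,C]$ as soon as $\gamma>0$ and
\[
\gamma>\sup_x\ \alpha(x)\Big(\sum_{k\ge0}p_k(x)C^{k-1}-1\Big).
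\]
This bound cannot be lowered in general (Example~\ref{ex:const}). For $C=1$ it
allows every positive rate and needs no moment of the offspring law.

We also determine what happens below $\gamma_c$ when the reward does not depend
on the label and the radius of convergence is infinite. The value is then
infinite on an open set, and everywhere if the motion is nondegenerate
(Theorem~\ref{thm:blow}). In this setting, our characterization therefore covers
every rate at which the value function is finite, except possibly $\gamma_c$
itself. At $\gamma_c$ we prove only minimality, and the value function can be
discontinuous there (Example~\ref{ex:disc}).

For the calendar-time discount, and under one exponential moment, the value
function is the smallest supersolution of a parabolic obstacle system. Either it
is the only solution in $\B$, or there is none (Theorem~\ref{thm:cal}).

The difficulty is that \eqref{eq:P} is not proper in the range of rates that we
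consider, so the usual maximum principle does not apply. We interpolate
geometrically between a supersolution and a constant. This trades a margin in
the discount rate for a margin in the branching term, and convexity along
positive directions turns the latter into a contraction.

Several ingredients have earlier sources. Least fixed points describe the values
of branching Markov decision processes \citep[see][]{ESY}. Without stopping,
\citet{AC} use supersolutions to control the integrability of multiplicative
functionals. Order convexity and critical parameters are classical in nonlinear
eigenvalue problems \citep{Am}. The notion of complete blow-up comes from
\citet{BC}, and the idea of making a supersolution bounded by a concave change of
variable is that of \citet{BCMR}.

Section~\ref{sec:model} describes the process and Section~\ref{sec:problem} the
two stopping problems. Section~\ref{sec:dpp} states the dynamic programming
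principle (DPP) and the regularity of the value function. Section~\ref{sec:pde}
contains the main results and the examples. The proofs occupy
Sections~\ref{sec:proofdpp} and~\ref{sec:proofpde}.

\section{Branching diffusion processes formulation}\label{sec:model}

\paragraph{Notations.}
Let $\N=\{0,1,\dots\}$ and let $\Ic=\{\varnothing\}\cup\bigcup_{n\ge1}\N^n$ be the
set of Ulam--Harris labels. We write $ij$ for concatenation and $j-$ for the
parent of $j$. We write $i\preceq j$ if $j=ij'$ for some $j'\in\Ic$, and
$i\prec j$ if in addition $i\ne j$.

The particles live in a nonempty closed set $E\subset\R^d$. The reader may take
$E=\R^d$; a half-space is needed only in Section~\ref{sec:proofcal}. A
\emph{family} is a collection $u=(u_i)_{i\in\Ic}$ of Borel functions
$E\to[0,\infty]$. Inequalities, continuity, and lower or upper semicontinuity
(lsc, usc) are understood componentwise. Empty products equal $1$, and
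$0\cdot\infty=0$.

Let $X=X^x$ solve $dX_t=b(X_t)dt+\sigma(X_t)dB_t$ with $X_0=x$, and let
$\Lc\varphi=\frac12\mathrm{Tr}(\sigma\sigma^\top D^2\varphi)+b^\top D\varphi$.

\begin{Assumption}\label{H1}
\begin{enumerate}[(i)]
\item The functions $b$ and $\sigma$ are Lipschitz on $\R^d$, and $X^x$ stays in
$E$ almost surely for $x\in E$.
\item The functions $\alpha:E\to[0,\bar\alpha]$ and $p_k:E\to[0,1]$, $k\in\N$, are
continuous, where $\bar\alpha\in(0,\infty)$, and $\sum_kp_k=1$.
\end{enumerate}
\end{Assumption}

\paragraph{Construction.}
Let $B^j,Q^j$, $j\in\Ic$, be independent, where $B^j$ is a Brownian motion and
$Q^j$ is a Poisson measure on $\R_+\times[0,\bar\alpha]$ with Lebesgue intensity.
Let $(\Fc^j_t)_{t\ge0}$ be the augmented filtration generated by the $(B^k,Q^k)$
with $k\preceq j$.

Fix $(i,x)\in\Ic\times E$. Particle $i$ is born at $x$ at time $\beta_i=0$. From
its birth time $\beta_j$ on, the path $X^j$ of a particle $j$ solves the above
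equation driven by $B^j$. The particle dies at the first time $S_j>\beta_j$ at
which $Q^j$ has an atom $(S_j,z)$ with $z<\alpha(y)$, where $y=X^j_{S_j}$. Its
number of children $N_j$ is the integer $k$ such that
\[
\alpha(y)\sum_{\ell<k}p_\ell(y)\le z<\alpha(y)\sum_{\ell\le k}p_\ell(y).
\]
The children $j\ell$, $\ell<N_j$, are born at $y$ at time $S_j$. For a particle
that is never born we put $\beta_j=S_j=\infty$. This is the process of
\citet{Cl} and \citet{KO}, built generation by generation so that explosion need
not be excluded.

\paragraph{The generating function.}
Put
\[
G(x,r)=\alpha(x)\sum_{k\ge0}p_k(x)r^k,\qquad
H_i[u](x)=\alpha(x)\sum_{k\ge0}p_k(x)\prod_{\ell<k}u_{i\ell}(x),
\]
and
\[
\rho=\sup\Big\{r\ge1:\ \sup_{x\in E}G(x,r)<\infty\Big\}\in[1,\infty].
\]
A constant $C$ is \emph{admissible} if $C=1$ or $1<C<\rho$. We denote by $\B$ the
set of families bounded by an admissible constant. If $\rho=\infty$, as for
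bounded offspring numbers or Poisson laws with bounded mean, then $\B$ consists of
all uniformly bounded families.

If $u$ is lsc, so is $H_i[u]$. For admissible $C$, the series $G(\cdot,C)$
converges locally uniformly. This follows from Dini's theorem if $C=1$, and by
comparison with $G(\cdot,r)$, $C<r<\rho$, otherwise. Hence, for $u\in\B$, the
function $H_i[u]$ is bounded, and it is usc or continuous whenever $u$ is.

\section{The optimal stopping problem}\label{sec:problem}

\subsection{Stopping lines}

\begin{Definition}
A \emph{stopping line} is a collection $\tau=(\tau_j)_{j\succeq i}$, where
$\tau_j$ is an $(\Fc^j_t)$-stopping time with values in $[\beta_j,\infty]$. Its
tree, its set of stopped particles and its length are
\begin{gather*}
R_\tau=\{j\succeq i:\ \beta_j<\infty\text{ and }\tau_k\ge S_k
\text{ whenever }i\preceq k\prec j\},\\
L_\tau=\{j\in R_\tau:\ \tau_j<S_j\},\qquad
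\Lambda_\tau=\sum_{j\in R_\tau}(\tau_j\wedge S_j-\beta_j).
\end{gather*}
\end{Definition}

No element of $L_\tau$ descends from another. Resetting $\tau_j=S_j$ outside
$R_\tau$ changes none of these objects and gives a stopping line in the sense of
\citet{KO}.

\subsection{Optimal stopping problem}

\begin{Assumption}\label{H2}
There is $K\ge1$ such that each $g_i$, $i\in\Ic$, is a continuous function from
$E$ to $[0,K]$.
\end{Assumption}

Assumptions \ref{H1} and \ref{H2} are in force throughout the paper. Let $F_\tau$
be the event that $R_\tau$ and $\Lambda_\tau$ are finite. For $\gamma\ge0$, the
value function with \emph{length discount} is
\begin{equation}\label{eq:v}
v^\gamma_i(x)=\sup_\tau\ \E\Big[\ind_{F_\tau}\,e^{-\gamma\Lambda_\tau}
\prod_{j\in L_\tau}g_j(X^j_{\tau_j})\Big]\in[0,\infty].
\end{equation}
It is nonincreasing in $\gamma$. If the population does not explode, then
$\Lambda_\tau=\infty$ outside $F_\tau$, so for $\gamma>0$ the indicator only
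records that the discount factor vanishes there.

Suppose now that $\rho>1$. Then $m=\sup_x\alpha\sum_kkp_k$ is finite, and
Gr\"onwall's lemma bounds by $e^{mt}$ the expected number of particles born up to
time $t$. For $\lambda>0$ and $t\ge0$, the value function with
\emph{calendar-time discount} is
\begin{equation}\label{eq:V}
V_i(t,x)=\sup_\tau\ \E\Big[\prod_{j\in L_\tau}
e^{-\lambda(t+\tau_j)}g_j(X^j_{\tau_j})\Big].
\end{equation}
The product is well defined because only finitely many factors exceed $1$. The
value function of \citet{KO}, with discount rate $\lambda$, is $V_i(0,\cdot)$.

\begin{Remark}\label{rem:KO}
We refer to the version of \citet{KO} dated December 31, 2024.

(a) Its Assumption A2 requires $\sup_\ell2^\ell M_\ell<\infty$, where
$M_\ell=\sup_x\sum_kk^\ell p_k(x)$. Since $M_\ell\ge1-p_0(x)$ for all $\ell$ and
$x$, this holds only if $p_0\equiv1$.

(b) Take $\alpha\equiv1$, $p_0\equiv1$ and $g_i\equiv1/2$, which satisfy its
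Assumptions A1--A4. Never stopping yields the empty product, so $V\equiv1$. For
the constant $1$ and $\gamma=\lambda$, the left side of \eqref{eq:P} equals
$\min\{\lambda,1/2\}\neq0$. Thus $V(0,\cdot)$ does not solve \eqref{eq:P}, however
large $\lambda$ is. In general, \eqref{eq:V} charges the lifetime of a particle
once for each of its stopped descendants, whereas \eqref{eq:P} charges it exactly
once.
\end{Remark}

\section{Regularity and dynamic programming principle}\label{sec:dpp}

Let $A^\gamma_t=\int_0^t(\gamma+\alpha(X_s))ds$. For Borel functions $h,g\ge0$ on
$E$ and a stopping time $\tau$ of $B$, put
\[
I^\gamma_\tau[h,g](x)=\E\Big[\int_0^\tau e^{-A^\gamma_s}h(X^x_s)\,ds
+e^{-A^\gamma_\tau}g(X^x_\tau)\ind_{\tau<\infty}\Big],\qquad
\Sc^\gamma[h,g]=\sup_\tau I^\gamma_\tau[h,g].
\]
For a family $u$, define
\[
(\Tc_\gamma u)_i=\Sc^\gamma\big[H_i[u],g_i\big].
\]
The operator $\Tc_\gamma$ is nondecreasing and commutes with increasing limits,
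by monotone convergence. It preserves lower semicontinuity, by
Lemma~\ref{lem:semi}. We need the DPP only at the first branching time.

\begin{Theorem}\label{thm:dpp}
For every $\gamma\ge0$, we have $\Tc_\gamma^n0\uparrow v^\gamma$. Consequently
$v^\gamma$ is lsc, $v^\gamma=\Tc_\gamma v^\gamma$, and $v^\gamma\le w$ for every
family $w$ such that $w\ge\Tc_\gamma w$.
\end{Theorem}

The proof is in Section~\ref{sec:proofdpp}. With $\inf\emptyset=\infty$, define
the \emph{critical rate}
\[
\gamma_c=\inf\{\gamma\ge0:\ v^\gamma\in\B\}.
\]

\begin{Proposition}\label{prop:reg}
Let $\gamma>\gamma_c$. Then $v^\gamma$ belongs to $\B$ and is continuous. There are
$C<\infty$ and $q\in(0,1)$ such that $0\le v^\gamma-\Tc_\gamma^n0\le Cq^n$ for all
$n$.
\end{Proposition}

This proposition and the theorems of the next section are proved in
Section~\ref{sec:proofpde}.

\section{Dynamic programming equation}\label{sec:pde}

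\subsection{Verification theorem}

\begin{Theorem}\label{thm:verif}
Let $\gamma>\gamma_c$. For every $(i,x)$, the supremum in \eqref{eq:v} is attained
by the line
\[
\tau^*_j=\inf\{t\ge\beta_j:\ v^\gamma_j(X^j_t)=g_j(X^j_t)\},\qquad j\succeq i .
\]
\end{Theorem}

\subsection{Viscosity solutions}

We say that $\varphi\in C^2(\R^d)$ touches $f$ from below (above) at $x\in E$ if
$\varphi(x)=f(x)$ and $\varphi\le f$ ($\varphi\ge f$) on a neighbourhood of $x$ in
$E$.

\begin{Definition}\label{def:visc}
\begin{enumerate}[(i)]
\item A \emph{supersolution} of \eqref{eq:P} is an lsc family $w\ge g$ such that
$(\alpha+\gamma)w_i-\Lc\varphi\ge H_i[w]$ at $x$ whenever $\varphi$ touches $w_i$
from below at $x$.
\item A \emph{subsolution} is a finite usc family $u$ such that
$(\alpha+\gamma)u_i-\Lc\varphi\le H_i[u]$ at $x$ whenever $u_i(x)>g_i(x)$ and
$\varphi$ touches $u_i$ from above at $x$.
\item A \emph{solution} is a family that is both.
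\end{enumerate}
\end{Definition}

This is the usual notion for weakly coupled systems. \citet{KO} evaluate $H_i$ on
a family of nonnegative test functions instead. Since $H_i$ is nondecreasing, a
solution in our sense is also one in theirs.

\begin{Theorem}\label{thm:visc}
For every $\gamma\ge0$, $v^\gamma$ is the smallest supersolution of \eqref{eq:P}.
If $\gamma>\gamma_c$, it is a solution. If $\gamma<\gamma_c$, there is no
supersolution in $\B$.
\end{Theorem}

\subsection{Comparison principle}

A \emph{barrier} for the rate $\gamma$ is a family in $\B$ that is a supersolution
of \eqref{eq:P} for some rate $\gamma'\in[0,\gamma)$. By Theorem~\ref{thm:visc},
barriers exist if and only if $\gamma>\gamma_c$, and $v^\gamma$ lies below each of
them.

\begin{Theorem}\label{thm:comp}
Let $\gamma>\gamma_c$ and let $w$ be a barrier for $\gamma$. Every subsolution
$u\le w$ of \eqref{eq:P} lies below every supersolution. In particular,
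$v^\gamma$ is the only solution that lies below a barrier.

If $\sup_{i,x}w_i(x)<\rho$, there is $\eta>0$ such that the comparison holds for
all subsolutions $u\le(1+\eta)w$.
\end{Theorem}

For admissible $C$, put $\gamma(C)=\sup_x\{G(x,C)/C-\alpha(x)\}<\infty$.

\begin{Corollary}\label{cor:const}
Let $C\ge K$ be admissible. Then $\gamma_c\le\gamma(C)^+$. For
$\gamma>\gamma(C)^+$, $v^\gamma$ is the only solution of \eqref{eq:P} with values
in $[0,C]$. In particular, if $K=1$, then $v^\gamma$ is the only solution with
values in $[0,1]$, for every $\gamma>0$ and every offspring law.
\end{Corollary}

\begin{proof}
The constant $C$ is a supersolution for the rate $\gamma(C)^+$, and $\gamma(1)=0$.
Apply Theorems~\ref{thm:visc} and~\ref{thm:comp}.
\end{proof}

For binary branching at constant rate, the condition reads $\gamma>\alpha(C-1)$.
By contrast, the map $r\mapsto(\alpha+\gamma)r-\alpha r^2$ is nondecreasing on
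$[0,C]$ only if $\gamma\ge\alpha(2C-1)$.

\begin{Example}[The bound is sharp]\label{ex:const}
Let $\alpha>0$ and $(p_k)$ be constant, with $\rho=\infty$ and $p_0+p_1<1$, and let
$\gamma>0$. The convex function $F(r)=G(r)-(\alpha+\gamma)r$ satisfies
$F(1)=-\gamma$ and tends to $+\infty$. It has a single root $r_\gamma>1$. For
$C\ge1$, we have $\gamma>\gamma(C)$ if and only if $C<r_\gamma$.

If $K<r_\gamma$, then $v^\gamma\le K$, and the constant $r_\gamma$ is a second
solution. So, whatever the motion and the rewards, uniqueness in $[0,C]$ for
$C\ge K$ holds \emph{if and only if} $\gamma>\gamma(C)$.

If $g_i\equiv K>r_\gamma$, then $v^\gamma$ is constant by Theorem~\ref{thm:dpp}. No
finite constant $r\ge K$ is a supersolution, because $F(r)>0$. Hence
$v^\gamma\equiv\infty$. For the constant reward $K$ we thus have
$\gamma_c=\gamma(K)^+$.
\end{Example}

\begin{Example}[The critical rate must be excluded]\label{ex:disc}
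Take $E=\R$, $\sigma=0$, $b(x)=x$, $\alpha=p_2=1$ and $g_i(x)=K(|x|\wedge1)$, with
$K>1$. The set $\{|x|\ge1\}$ is invariant and the reward is constant on it. Hence
$\gamma_c=K-1$ and $v^{\gamma_c}\le K$. Clearly $v^{\gamma_c}_i(0)=0$.

Let $y(t)$ be the payoff, at rate $\gamma_c$ and for the constant reward $K$, of
stopping all particles at time $t$. Then $y\le K$, and conditioning on the first
branching gives
\[
y(t)=Ke^{-Kt}+\int_0^te^{-Ks}y(t-s)^2ds .
\]
The only bounded solution is $y\equiv K$. From $x\ne0$, this payoff is obtained as
soon as $|x|e^t\ge1$. Therefore $v^{\gamma_c}_i=K\ind_{x\ne0}$ is discontinuous.
\end{Example}

\subsection{Blow-up below the critical rate}

The rate $\gamma_c$ was defined through boundedness. For rewards that do not
depend on the label and $\rho=\infty$, it is also the threshold for finiteness.

\begin{Theorem}\label{thm:blow}
Suppose that $\rho=\infty$ and $g_i=g$ for all $i$. Then $\gamma_c<\infty$, and
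$v^\gamma_i=v^\gamma$ does not depend on $i$.
\begin{enumerate}[(i)]
\item If $0\le\gamma<\gamma_c$, then $v^\gamma=\infty$ on a nonempty relatively open
set $O\subset E$, and at every point from which $X$ reaches $O$ with positive
probability. If $E=\R^d$ and $\sigma\sigma^\top$ is everywhere invertible, then
$v^\gamma\equiv\infty$.
\item If $\gamma>\gamma_c$, then
\[
v^\gamma\le\max\Big\{eK,\ \frac{M}{\gamma-\gamma_c}\Big\},\qquad
M=2\bar\alpha+e^{-1}\sup_xG(x,eK).
\]
\end{enumerate}
\end{Theorem}

\begin{Example}[Branching Brownian motion]
Take $E=\R$, $b=0$, $\sigma=\alpha=p_2=1$, $K>3/2$ and
$g(x)=K\cosh^{-2}(x\sqrt{K/3})$. Constant barriers give only $\gamma_c\le K-1$. We
claim that $\gamma_c$ equals $\gamma_0=2K/3-1$.

Indeed, $(1+\gamma_0)g-\frac12g''-g^2=0$. Hence $v^{\gamma_0}=g$ and
$\gamma_c\le\gamma_0$, and the translates $g(\cdot-a)$ are subsolutions for the rate
$\gamma_0$. Suppose that $\gamma_c<\gamma_0$, and take a barrier $w\ge g$ and $\eta$
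as in Theorem~\ref{thm:comp}. As $\log g$ is Lipschitz, we have
$g(\cdot-a)\le(1+\eta)w$ for small $a\ne0$. Then $g(\cdot-a)\le g$, which is false at
$a$. Thus $v^\gamma=g$ for $\gamma\ge2K/3-1$, and $v^\gamma\equiv\infty$ for smaller
rates.
\end{Example}

\begin{Remark}
Theorem~\ref{thm:blow}(i) fails for label-dependent rewards. Take $\alpha=p_2=1$
and $K>1$, and write $1^n$ for the word made of $n$ ones. Put $g_j\equiv K$ if
$j=1^n0j'$ for some $n$ and some word $j'$ of length less than $n$. Put
$g_j\equiv0$ otherwise. The value is at most $K^{2^n}$ at labels of the first kind.
It is zero at the others, because every finite tree rooted there has a stopped
particle with zero reward. But $v^\gamma_{1^n0}$ is the $n$th iterate for the
constant reward $K$, which tends to infinity if $\gamma<K-1$. So $\gamma_c=K-1$,
although $v^\gamma$ is finite for every $\gamma$.
\end{Remark}

\subsection{The calendar-time discount}

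Let $E=\R^d$, $\rho>1$ and $K>1$. (If $K=1$, then $V\equiv1$.) Put
$T=\lambda^{-1}\log K$ and $\hat g_i(t,x)=1\vee e^{-\lambda t}g_i(x)$. Consider
\begin{equation}\label{eq:par}
\begin{cases}
\min\big\{-\partial_tu_i+\alpha u_i-\Lc u_i-H_i[u]\ ;\ u_i-\hat g_i\big\}=0
&\text{on }[0,T)\times\R^d,\\
u_i(T,\cdot)=1 .
\end{cases}
\end{equation}
Subsolutions and supersolutions are semicontinuous on $[0,T]\times\R^d$ and
satisfy the analogues of Definition~\ref{def:visc} on $[0,T)\times\R^d$. At time
$T$ they are at most $1$ and at least $1$, respectively.

\begin{Theorem}\label{thm:cal}
Under these assumptions, the following hold for every $\lambda>0$.
\begin{enumerate}[(i)]
\item $V$ is the smallest supersolution of \eqref{eq:par}. In particular, if
$V\notin\B$, there is no solution in $\B$.
\item If $V\in\B$, then $V$ is continuous and is the only solution in $\B$. Every
subsolution in $\B$ lies below $V$, and the supremum in \eqref{eq:V} is attained.
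\item If $K<\rho$ and $\lambda\ge\gamma(K)$, then $V\le K$, so (ii) applies.
\end{enumerate}
\end{Theorem}

\section{Proof of DPP}\label{sec:proofdpp}

\subsection{The one-particle problem}

Fix a bounded continuous $g:E\to\R_+$ and consider
\begin{equation}\label{eq:one}
\min\{(\alpha+\gamma)U-\Lc U-h\ ;\ U-g\}=0\quad\text{on }E,
\end{equation}
with subsolutions and supersolutions as in Definition~\ref{def:visc}. The first
lemma is classical.

\begin{Lemma}\label{lem:one}
Let $\gamma>0$, let $h\ge0$ be bounded and continuous, and let $U=\Sc^\gamma[h,g]$.
\begin{enumerate}[(i)]
\item $U$ is bounded and continuous. The process
\[
Y_t=e^{-A^\gamma_t}U(X_t)+\int_0^te^{-A^\gamma_s}h(X_s)ds
\]
is a supermartingale. It is a martingale up to
$\tau_U=\inf\{t\ge0:U(X_t)=g(X_t)\}$, and $U=I^\gamma_{\tau_U}[h,g]$.
\item $U$ is a solution of \eqref{eq:one}.
\item Every bounded subsolution of \eqref{eq:one} lies below every supersolution.
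\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The gain process
$\int_0^te^{-A^\gamma_s}h(X^x_s)ds+e^{-A^\gamma_t}g(X^x_t)$ is bounded and continuous
on $[0,\infty]$. As $y\to x$, $X^y$ converges to $X^x$ in probability, locally
uniformly in time. Since $\gamma>0$, the supremum over $t$ of the difference of
the gain processes tends to $0$ in $L^1$. Hence $U$ is continuous. The other
assertions are the Snell envelope theorem for a strong Markov process with such
a gain process; see \citet{EK} or \citet[Chapters I and III]{PS}.

(ii) Apply It\^o's formula to a test function up to a small exit time. For the
supersolution inequality, use the supermartingale property. For the subsolution
inequality, use the martingale property and the fact that $\tau_U>0$ when
$U(x)>g(x)$.

(iii) Let $u$ be the subsolution and $w$ the supersolution. Large constants are
supersolutions, and so is the minimum of two supersolutions. We may therefore
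assume that $w$ is bounded. The function $\chi(x)=\log(1+|x|^2)$ satisfies
$\Lc\chi\le c$ for some constant $c$.

Suppose that $u-w>\delta>0$ at some point. For small $\eps>0$, let $(x_n,y_n)$
maximize
\[
u(x)-\eps\chi(x)-w(y)-\tfrac n2|x-y|^2
\]
on $E\times E$. Then $u(x_n)-w(y_n)\ge\delta$. The points stay in a compact set and
$n|x_n-y_n|^2\to0$ \citep[Lemma 3.1]{CIL}. Since $w\ge g$ and $g$ is continuous,
$u(x_n)>g(x_n)$ for large $n$. The theorem of sums \citep[Theorem 3.2]{CIL}, valid
on locally compact sets, and the Lipschitz property of $b,\sigma$ give
\[
(\alpha(x_n)+\gamma)u(x_n)-(\alpha(y_n)+\gamma)w(y_n)
\le h(x_n)-h(y_n)+c'n|x_n-y_n|^2+\eps c .
\]
Letting $n\to\infty$ yields $\gamma\delta\le\eps c$, which is false for small $\eps$.
\end{proof}

\begin{Lemma}\label{lem:semi}
Let $U=\Sc^\gamma[h,g]$.
\begin{enumerate}[(i)]
\item If $\gamma\ge0$ and $h:E\to[0,\infty]$ is lsc, then $U$ is lsc and is the
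smallest supersolution of \eqref{eq:one}. Moreover,
\begin{equation}\label{eq:exc}
U(x)\ge e^{-(\bar\alpha+\gamma)t}\,\E[U(X^x_t)],\qquad t\ge0 .
\end{equation}
\item If $\gamma>0$ and $h\ge0$ is bounded and usc, then every bounded subsolution
of \eqref{eq:one} lies below $U$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Take bounded continuous $h_m\ge0$ with $h_m\uparrow h$, and let
$U_m=\Sc^{\gamma+1/m}[h_m,g]$. By monotone convergence, $U_m\uparrow U$. Thus $U$ is
lsc, and \eqref{eq:exc} follows from Lemma~\ref{lem:one}(i). A supersolution for
the data $(\gamma,h)$ is one for $(\gamma+1/m,h_m)$. It therefore dominates every
$U_m$, and hence $U$.

For $m\ge n$, $U_m$ is a supersolution for $(\gamma+1/n,h_n)$. An increasing limit of
continuous functions equals their lower relaxed limit. By stability
\citep[Section 6]{CIL}, $U$ is a supersolution for $(\gamma+1/n,h_n)$. Now let
$n\to\infty$ in the inequality at a test point.

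(ii) Take bounded continuous $h_m\downarrow h$. By Lemma~\ref{lem:one}, a bounded
subsolution is at most
\[
\Sc^\gamma[h_m,g](x)\le U(x)+\E\int_0^\infty e^{-\gamma s}(h_m-h)(X^x_s)ds ,
\]
and the last term tends to $0$.
\end{proof}

The next lemma relates $\Tc_\gamma$ to the life of one particle. Let $B$ and $Q$ be
an independent Brownian motion and Poisson measure with respect to a filtration
$(\Gc_t)$. Let $X$, $S$ and $N$ be the path, death time and offspring number built
from them, with $X_0$ being $\Gc_0$-measurable. For a label $j$, a family $u$ and a
$(\Gc_t)$-stopping time $\tau$, put
\[
\Xi=e^{-\gamma\tau}g_j(X_\tau)\ind_{\tau<S}
+e^{-\gamma S}\prod_{\ell<N}u_{j\ell}(X_S)\,\ind_{S\le\tau,\,S<\infty}.
\]

\begin{Lemma}\label{lem:life}
Let $\gamma\ge0$.
\begin{enumerate}[(i)]
\item If $\tau$ is the entrance time of $X$ into a closed set, then
$\E[\Xi\mid\Gc_0]=I^\gamma_\tau[H_j[u],g_j](X_0)$.
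\item If $u$ is lsc, then $\E[\Xi\mid\Gc_0]\le(\Tc_\gamma u)_j(X_0)$ for every $\tau$.
\end{enumerate}
\end{Lemma}

\begin{proof}
With $h=H_j[u]$, the compensation formula for $Q$ gives
\begin{equation}\label{eq:compens}
\E[\Xi\mid\Gc_0]=\E\Big[e^{-\gamma\tau}g_j(X_\tau)\ind_{\tau<S}
+\int_0^{\tau\wedge S}e^{-\gamma s}h(X_s)ds\ \Big|\ \Gc_0\Big].
\end{equation}
Given $\Gc_0$ and $X$, the event $\{S>t\}$ has probability $e^{-A^0_t}$. This proves
(i).

For (ii), we bound the right side of \eqref{eq:compens} by $\Sc^\gamma[h,g_j](X_0)$.
By monotone convergence we may assume that $\gamma>0$ and that $h$ is bounded and
continuous. Let $U=\Sc^\gamma[h,g_j]$. By the Markov property, the process $Y$ of
Lemma~\ref{lem:one} is a continuous $(\Gc_t)$-supermartingale. The process
$\mathcal E_t=\ind_{t<S}\,e^{A^0_t}$ is a martingale of finite variation. Put
\[
Z_t=e^{-\gamma t}U(X_t)\ind_{t<S}+\int_0^{t\wedge S}e^{-\gamma s}h(X_s)ds .
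\]
Integration by parts gives
$dZ_t=\mathcal E_{t-}\,dY_t+e^{-A^\gamma_t}U(X_t)\,d\mathcal E_t$. So the bounded
process $Z$ is a supermartingale. We conclude by optional sampling and $U\ge g_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dpp}}

\textbf{Step 1: a recursion.}
Fix $(i,x)$ and a line $\tau$. Put $\xi^0_j=0$. Put $\xi^n_j=0$ on
$\{\beta_j=\infty\}$, and on $\{\beta_j<\infty\}$ define
\[
\xi^{n+1}_j=e^{-\gamma(\tau_j-\beta_j)}g_j(X^j_{\tau_j})\ind_{\tau_j<S_j}
+e^{-\gamma(S_j-\beta_j)}\prod_{\ell<N_j}\xi^n_{j\ell}\;
\ind_{S_j\le\tau_j,\,S_j<\infty}.
\]
Count generations from the root $i$, which has generation $0$. Then $\xi^n_i$
equals the random reward in \eqref{eq:v} if $R_\tau$ has no particle of
generation $n$, and $\xi^n_i=0$ otherwise. So $\xi^n_i$ increases to that reward.

The variable $\xi^n_{j\ell}$ is measurable with respect to $\Fc^j_\infty$ and the
noises $(B^k,Q^k)$, $k\succeq j\ell$. Hence the $\xi^n_{j\ell}$, $\ell\in\N$, are
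conditionally independent given $\Fc^j_\infty$. Write
$m^n_j=\E[\xi^n_j\mid\Fc^{j-}_\infty]$, where $\Fc^{\varnothing-}_\infty$ is trivial.
On $\{\beta_j<\infty\}$ we get
\begin{equation}\label{eq:rec}
\begin{split}
m^{n+1}_j=\E\Big[&e^{-\gamma(\tau_j-\beta_j)}g_j(X^j_{\tau_j})\ind_{\tau_j<S_j}\\
&+e^{-\gamma(S_j-\beta_j)}\prod_{\ell<N_j}m^n_{j\ell}\;
\ind_{S_j\le\tau_j,\,S_j<\infty}\ \Big|\ \Fc^{j-}_\infty\Big].
\end{split}
\end{equation}
The birth time and birth place of $j$ are $\Fc^{j-}_\infty$-measurable, and
$(B^j,Q^j)$ is independent of $\Fc^{j-}_\infty$. So Lemma~\ref{lem:life} applies to
the noise of $j$ shifted by $\beta_j$, with the filtration
$(\Fc^{j-}_\infty\vee\Fc^j_t)$ shifted likewise and the stopping time
$\tau_j-\beta_j$.

\textbf{Step 2: upper bound.}
By \eqref{eq:rec}, Lemma~\ref{lem:life}(ii) and induction on $n$, we have
$m^n_j\le(\Tc^n_\gamma0)_j(X^j_{\beta_j})$ on $\{\beta_j<\infty\}$. Taking $j=i$ gives
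$v^\gamma\le\lim_n\Tc^n_\gamma0$.

\textbf{Step 3: lower bound.}
Let $\gamma>0$ first. Let $\pi_Nu$ be the family obtained from $u$ by setting to zero
the components $u_{j\ell}$ with $\ell\ge N$. Then $H_j[\pi_Nu]$ contains only the
terms $k\le N$. By Lemma~\ref{lem:one}, the families
$u^{n,N}=(\Tc_\gamma\pi_N)^n0$ are bounded and continuous. They increase to
$\Tc^n_\gamma0$ as $N\to\infty$.

Fix $n$ and $N$. Stop each particle $j$ of generation $r<n$ when it enters
$\{u^{n-r,N}_j=g_j\}$, and stop later particles at birth. By \eqref{eq:rec},
Lemmas~\ref{lem:life}(i) and~\ref{lem:one}(i), and backward induction on $r$, we
have $m^{n-r}_j\ge u^{n-r,N}_j(X^j_{\beta_j})$ for such particles. Hence
$v^\gamma\ge u^{n,N}$, and so $v^\gamma\ge\lim_n\Tc^n_\gamma0$.

As $\gamma\downarrow0$, both $v^\gamma$ and $\Tc^n_\gamma0$ increase to their values at
$\gamma=0$. This settles the case $\gamma=0$. The other assertions follow because
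$\Tc_\gamma$ is nondecreasing, preserves lower semicontinuity and commutes with
increasing limits.\qed

\section{Proof of viscosity solution properties}\label{sec:proofpde}

Applying Lemma~\ref{lem:semi} to each component of \eqref{eq:P} gives
\begin{align}
w&\ge\Tc_\gamma w&&\text{for every supersolution $w$, if $\gamma\ge0$},
\label{eq:super}\\
u&\le\Tc_\gamma u&&\text{for every subsolution $u\in\B$, if $\gamma>0$}.
\label{eq:sub}
\end{align}

\subsection{Interpolation and contraction}

\begin{Lemma}\label{lem:holder}
Let $w$ and $f$ be bounded families and $\gamma'\ge0$, with
$w_i\ge\Sc^{\gamma'}[H_i[w],f_i]$ for all $i$. Let $C,z\ge1$ and $\Gamma\ge0$ satisfy
$zG(\cdot,C)\le\Gamma C$. For $\theta\in(0,1)$, the family
$W=w^{1-\theta}C^\theta$ satisfies
\[
W_i\ge\Sc^{(1-\theta)\gamma'+\theta\Gamma}
\big[z^\theta H_i[W],\ f_i^{1-\theta}C^\theta\big].
\]
\end{Lemma}

\begin{proof}
H\"older's inequality for the weights $\alpha p_k$ gives
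\[
z^\theta H_i[W]\le H_i[w]^{1-\theta}\big(zG(\cdot,C)\big)^\theta
\le H_i[w]^{1-\theta}(\Gamma C)^\theta .
\]
Let $\gamma=(1-\theta)\gamma'+\theta\Gamma$, so that
$A^\gamma=(1-\theta)A^{\gamma'}+\theta A^\Gamma$. Fix $\tau$. Apply H\"older's
inequality to the sum of the time integral and the terminal term, and then to
the expectation. This gives
\[
I^\gamma_\tau\big[z^\theta H_i[W],f_i^{1-\theta}C^\theta\big]
\le I^{\gamma'}_\tau[H_i[w],f_i]^{1-\theta}\;I^\Gamma_\tau[\Gamma C,C]^\theta .
\]
The first factor is at most $w_i^{1-\theta}$. The second is at most $C^\theta$,
because $A^\Gamma_s\ge\Gamma s$.
\end{proof}

\begin{Proposition}\label{prop:contr}
Let $w$ be a barrier for $\gamma$ and let $C\ge w$ be admissible. There is
$\theta\in(0,1)$ such that $W=w^{1-\theta}C^\theta$ and $q=2^{-\theta}$ have the
following properties.
\begin{enumerate}[(i)]
\item Let $t\in[0,1]$, and let $a,u$ be families with $a\le W$ and
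$u\le(1-t)a+tW$. For all $i$ and $\tau$,
\[
I^\gamma_\tau[H_i[u],g_i]\le(1-qt)\,I^\gamma_\tau[H_i[a],g_i]+qt\,W_i .
\]
\item If $u\le W$ and $u\le\Tc_\gamma u$, then
$u\le(1-q^n)\Tc^n_\gamma0+q^nW$ for all $n$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $w$ be a supersolution for the rate $\gamma'<\gamma$. Choose $\Gamma>\gamma$ with
$2G(\cdot,C)\le\Gamma C$, and put $\theta=(\gamma-\gamma')/(\Gamma-\gamma')$. Since
$g\le w\le C$, we have $g\le g^{1-\theta}C^\theta$ and $w\le W\le C$. By
\eqref{eq:super} and Lemma~\ref{lem:holder} with $z=2$,
\begin{equation}\label{eq:margin}
\Sc^\gamma\big[q^{-1}H_i[W],g_i\big]\le W_i .
\end{equation}

(i) The map
$t\mapsto\prod_{\ell<k}\big(a_{i\ell}+t(W_{i\ell}-a_{i\ell})\big)$ is a polynomial with
nonnegative coefficients, so it is convex on $[0,1]$. Therefore
\[
H_i[u]\le(1-t)H_i[a]+tH_i[W]\le(1-qt)H_i[a]+qt\cdot q^{-1}H_i[W].
\]
Write also $g_i=(1-qt)g_i+qt\,g_i$. As $I^\gamma_\tau$ is linear in the pair $(h,g)$,
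the claim follows from \eqref{eq:margin}.

(ii) By \eqref{eq:margin}, $\Tc_\gamma W\le W$, so $\Tc^n_\gamma0\le W$ for all $n$. The
claim holds for $n=0$. To pass from $n$ to $n+1$, apply (i) with $a=\Tc^n_\gamma0$
and $t=q^n$, and take the supremum over $\tau$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reg} and of Theorems \ref{thm:verif},
\ref{thm:visc} and \ref{thm:comp}}

\textbf{Step 1: minimality.}
We have $v^\gamma_i=\Sc^\gamma[H_i[v^\gamma],g_i]$, and $H_i[v^\gamma]$ is lsc. By
Lemma~\ref{lem:semi}(i), $v^\gamma$ is a supersolution. It is the smallest one, by
\eqref{eq:super} and Theorem~\ref{thm:dpp}. If some supersolution is in $\B$, then
$v^\gamma\in\B$, so $\gamma\ge\gamma_c$.

From now on $\gamma>\gamma_c$. Let $w$ be any barrier; by what we just proved,
$v^{\gamma'}$ is one for $\gamma_c<\gamma'<\gamma$. Take $C,W,q$ as in
Proposition~\ref{prop:contr}. Then $v^\gamma\le w\le W\le C$.

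\textbf{Step 2: continuity.}
Proposition~\ref{prop:contr}(ii) with $u=v^\gamma$ gives
$0\le v^\gamma-\Tc^n_\gamma0\le Cq^n$. Each $\Tc^n_\gamma0$ is bounded by the admissible
constant $C$, so it is continuous by induction and Lemma~\ref{lem:one}(i). Hence
$v^\gamma$ is continuous. Then $H_i[v^\gamma]$ is bounded and continuous, and
$v^\gamma$ is a solution by Lemma~\ref{lem:one}(ii). This proves
Proposition~\ref{prop:reg} and Theorem~\ref{thm:visc}.

\textbf{Step 3: comparison.}
Let $u\le W$ be a subsolution. By \eqref{eq:sub} and
Proposition~\ref{prop:contr}(ii), $u\le v^\gamma+Cq^n$ for all $n$. So $u$ lies below
$v^\gamma$, and hence below every supersolution. This applies to all subsolutions
$u\le w$. If $\sup w<\rho$, we can choose $C$ admissible and $C'>0$ with
$w\le C'<C$. Then $W\ge(C/C')^\theta w$. This proves Theorem~\ref{thm:comp}.

\textbf{Step 4: the optimal line.}
Let $\nu_i$ be the entrance time of $X$ into the closed set $\{v^\gamma_i=g_i\}$.
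Define $(\Rc u)_i=I^\gamma_{\nu_i}[H_i[u],g_i]$, which is Borel when $u$ is. By
Lemma~\ref{lem:one}(i), $v^\gamma=\Rc v^\gamma$. Thus $\Rc^n0\le v^\gamma\le W$, and
Proposition~\ref{prop:contr}(i) gives by induction
\[
v^\gamma\le(1-q^n)\Rc^n0+q^nW .
\]
For the line $\tau^*$, \eqref{eq:rec} and Lemma~\ref{lem:life}(i) give
$\E[\xi^n_i]=(\Rc^n0)_i(x)$. Letting $n\to\infty$ proves
Theorem~\ref{thm:verif}.\qed

\subsection{Proof of Theorem \ref{thm:blow}}

By Corollary~\ref{cor:const}, $\gamma_c<\infty$. By Theorem~\ref{thm:dpp}, $v^\gamma_i$
does not depend on $i$. The theorem rests on the following claim: \emph{if
$\gamma>0$ and $D=\{v^\gamma<\infty\}$ is dense in $E$, then}
\begin{equation}\label{eq:claim}
v^{\gamma+\eps M}\le1/\eps\qquad\text{for }0<\eps\le1/(eK).
\end{equation}
Write $v=v^\gamma$, $c=\alpha+\gamma$ and $\delta=2\eps\bar\alpha$. Let
$\psi(r)=r/(1+\eps r)$ and $\psi(\infty)=1/\eps$. The function $\psi$ is increasing
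and concave, and $\psi(r)\ge r\psi'(r)$ for $r\ge0$.

\textbf{Step 1: a pointwise inequality.}
For $x\in E$ and $0\le r<\infty$,
\begin{equation}\label{eq:psi}
\psi'(r)G(x,r)+c(x)\big(\psi(r)-r\psi'(r)\big)+\delta\psi(r)\ge G(x,\psi(r)).
\end{equation}
We check this term by term in $k$. For $k\ge2$, we have
$\psi'(r)r^k=\psi(r)^2r^{k-2}\ge\psi(r)^k$. For $k=1$, the deficit
$\alpha p_1(\psi-r\psi')$ is at most $c(\psi-r\psi')$. For $k=0$, the deficit
$\alpha p_0(1-\psi')$ is at most $\delta\psi$, because $\psi'=(1-\eps\psi)^2$.

\textbf{Step 2: a bounded supersolution for a smaller reward.}
We show that
\begin{equation}\label{eq:trunc}
\psi(v)\ge\Sc^{\gamma+\delta}\big[G(\cdot,\psi(v)),\psi(g)\big]\quad\text{on }E .
\end{equation}
Take bounded continuous $h_m\ge0$ with $h_m\uparrow G(\cdot,v)$. The functions
$U_m=\Sc^\gamma[h_m,g]$ are bounded and continuous, and they increase to $v$.

Suppose that $\varphi$ touches $\psi(U_m)$ from below at $x$. Then
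$\phi=\psi^{-1}(\varphi)$ is $C^2$ near $x$ and touches $U_m$ from below there. By
concavity and Lemma~\ref{lem:one}(ii), at $x$ we have
\[
\Lc\varphi\le\psi'(\phi)\Lc\phi\le\psi'(U_m)(cU_m-h_m).
\]
So $\psi(U_m)$ is a supersolution of \eqref{eq:one} with rate $\gamma+\delta$,
obstacle $\psi(g)$ and continuous source
\[
\tilde h_m=\psi'(U_m)h_m+c\big(\psi(U_m)-U_m\psi'(U_m)\big)+\delta\psi(U_m)\ge0 .
\]
Lemma~\ref{lem:semi}(i) gives
$\psi(v)\ge\psi(U_m)\ge\Sc^{\gamma+\delta}[\tilde h_m,\psi(g)]$. By \eqref{eq:psi},
$\lim_m\tilde h_m\ge G(\cdot,\psi(v))$ on $D$.

Let $x\in D$. By \eqref{eq:exc}, $X^x_s\in D$ almost surely for each $s$. Fatou's
lemma, applied for each stopping time, then gives \eqref{eq:trunc} at $x$. In
particular, the right side of \eqref{eq:trunc} is at most $1/\eps$ on the dense set
$D$. It is lsc, so it is at most $1/\eps$ everywhere. Since $\psi(v)=1/\eps$ outside
$D$, \eqref{eq:trunc} holds there as well.

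\textbf{Step 3: restoring the reward.}
Apply Lemma~\ref{lem:holder} to \eqref{eq:trunc} with
\[
C=eK,\qquad z=1,\qquad \Gamma=\sup_xG(x,C)/C,\qquad\theta=\eps K\le1/e .
\]
Since $g\le K$, we have $\psi(g)\ge g/(1+\theta)$, and
\[
\psi(g)^{1-\theta}C^\theta\ge\frac{e^\theta}{1+\theta}\,g^{1-\theta}K^\theta\ge g .
\]
Moreover $(1-\theta)(\gamma+\delta)+\theta\Gamma\le\gamma+\eps M$. So
$W=\psi(v)^{1-\theta}C^\theta$ satisfies $W\ge\Tc_{\gamma+\eps M}W$. As $W\le1/\eps$,
Theorem~\ref{thm:dpp} gives \eqref{eq:claim}.

\textbf{Step 4: conclusion.}
Since $\rho=\infty$, \eqref{eq:claim} implies $\gamma_c\le\gamma$. Hence, for
$0<\gamma<\gamma_c$, the set $\{v^\gamma=\infty\}$ contains a nonempty relatively open
set $O$. By monotonicity, the same holds for $\gamma=0<\gamma_c$. If $X^x$ reaches
$O$ with positive probability, then $\mathbb P(X^x_t\in O)>0$ for some rational $t$,
and \eqref{eq:exc} gives $v^\gamma(x)=\infty$. A nondegenerate diffusion on $\R^d$
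reaches every nonempty open set with positive probability \citep{SV}. This proves
(i).

For (ii), apply \eqref{eq:claim} at a rate $\gamma'\in(\gamma_c,\gamma)$ with
$\eps=\min\{1/(eK),(\gamma-\gamma')/M\}$, and let $\gamma'\downarrow\gamma_c$.\qed

\subsection{Proof of Theorem \ref{thm:cal}}\label{sec:proofcal}

The process $(t+s,X_s)_{s\ge0}$ on $\hat E=[0,\infty)\times\R^d$ has generator
$\partial_t+\Lc$. Together with the rewards $\hat g_i$, it satisfies
Assumptions~\ref{H1} and~\ref{H2}. In this subsection, all the earlier notation
refers to these data. Let $\hat v$ be the value function \eqref{eq:v} for the rate
$\gamma=0$.

\textbf{Step 1: $V=\hat v$.}
Both functions equal $1$ for $t\ge T$. Let $t<T$. Given a line $\tau$, put
$\tau'_j=\beta_j\vee(\tau_j\wedge(T-t))$. The population does not explode, so
$F_{\tau'}$ has probability one. The particles that $\tau$ stops before $T-t$ are
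stopped by $\tau'$ at the same times. The other factors in \eqref{eq:V} are at most
$1$, whereas $\hat g\ge1$. Hence $V\le\hat v$.

Conversely, let $\tau'$ be a line. Put $\tau_j=\tau'_j$ if $j\in L_{\tau'}$ and
$e^{-\lambda(t+\tau'_j)}g_j(X^j_{\tau'_j})>1$, and put $\tau_j=\infty$ otherwise. The
event in question belongs to $\Fc^j_{\tau'_j}$, so $\tau$ is a line. On $F_{\tau'}$,
its reward in \eqref{eq:V} equals
$\prod_{j\in L_{\tau'}}\hat g_j(t+\tau'_j,X^j_{\tau'_j})$. Hence $V\ge\hat v$.

\textbf{Step 2: proof of (i) and (iii).}
Given a subsolution or supersolution of \eqref{eq:par}, assign it the value $1$ for
$t\ge T$. This preserves its semicontinuity, and gives a subsolution or
supersolution of \eqref{eq:P} on $\hat E$ with rate $0$. For subsolutions there is
nothing to check, since $\hat g=1$ for $t\ge T$. For supersolutions, a function
touching from below at a point with $t\ge T$ satisfies $\partial_t\varphi\le0$ and
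$\Lc\varphi\le0$ there, and $H_i[1]=\alpha$. So (i) follows from
Theorem~\ref{thm:visc}.

If $\lambda\ge\gamma(K)$, the concave function $r\mapsto(\lambda+\alpha(x))r-G(x,r)$ is
nonnegative at $1$ and at $K$, hence on $[1,K]$. Thus $Ke^{-\lambda t}$ is a
supersolution of \eqref{eq:par}. This proves (iii).

\textbf{Step 3: continuity and comparison.}
Suppose that $V\in\B$, and define $(\Uc u)_i=\Sc^1[H_i[u]+u_i,\hat g_i]$. The equation
with rate $0$ and source $H_i[u]$ is the same as the equation with rate $1$ and
source $H_i[u]+u_i$. By Lemma~\ref{lem:semi}, we therefore have $V\ge\Uc V$,
subsolutions in $\B$ satisfy $u\le\Uc u$, and lsc fixed points of $\Uc$ are
supersolutions.

Let $u,u'$ be families bounded by $C\in[1,\rho)$ and equal to $1$ for $t\ge T$. Put
\[
\Delta_{u,u'}(t)=\sup_{s\ge t,\,i,\,x}(u_i-u'_i)^+(s,x),\qquad
\kappa=1+\sup_x\partial_rG(x,C)<\infty .
\]
At time $s$, telescoping the products gives
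$H_i[u]+u_i-H_i[u']-u'_i\le\kappa\Delta_{u,u'}(s)$. Therefore
\begin{equation}\label{eq:gron}
\Delta_{\Uc u,\Uc u'}(t)\le\kappa\int_t^T\Delta_{u,u'}(s)\,ds,\qquad t\le T .
\end{equation}

The families $u^n=\Uc^n1$ are continuous, increase with $n$, and lie between $1$ and
$V$. Their limit is an lsc fixed point of $\Uc$, so it equals $V$ by minimality.
Thus $V=\Uc V$, and \eqref{eq:gron} gives $V-u^n\le C(\kappa T)^n/n!$ for an
admissible $C\ge V$. So $V$ is continuous, and it is a solution by
Lemma~\ref{lem:one}(ii).

If $u\in\B$ is a subsolution, then $\Delta_{u,V}\le\Delta_{\Uc u,\Uc V}$. By
\eqref{eq:gron} and Gr\"onwall's lemma, $u\le V$. Together with (i), this gives
uniqueness.

\textbf{Step 4: an optimal line.}
Let $\nu_i\le T$ be the entrance time into $\{V_i=\hat g_i\}$. Let $Y$ be the process
of Lemma~\ref{lem:one} for $V_i=(\Uc V)_i$. Then
\[
e^{-A^0_s}V_i(t+s,X_s)+\int_0^se^{-A^0_r}H_i[V](t+r,X_r)\,dr
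=V_i(t,x)+\int_0^se^r\,dY_r
\]
is a bounded martingale up to $\nu_i$. Hence $V=\Rc V$, where
$(\Rc u)_i=I^0_{\nu_i}[H_i[u],\hat g_i]$. The estimate \eqref{eq:gron} also holds for
$\Rc$. For $n\ge1$, we have $\Rc^n0\le V$, with $\Rc^n0=1$ for $t\ge T$. So
$\Rc^n0\to V$. By \eqref{eq:rec} and Lemma~\ref{lem:life}(i), the first contact line
is optimal for $\hat v$. The second construction of Step 1 turns it into an optimal
line for \eqref{eq:V}.\qed

\begin{thebibliography}{99}

\bibitem[Agarwal and Claisse(2020)]{AC}
Agarwal, A. and Claisse, J. (2020). Branching diffusion representation of
semi-linear elliptic PDEs and estimation using Monte Carlo method.
\emph{Stochastic Process. Appl.}, 130:5006--5036.

\bibitem[Amann(1976)]{Am}
Amann, H. (1976). Fixed point equations and nonlinear eigenvalue problems in
ordered Banach spaces. \emph{SIAM Rev.}, 18:620--709.

\bibitem[Baras and Cohen(1987)]{BC}
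Baras, P. and Cohen, L. (1987). Complete blow-up after $T_{\max}$ for the solution
of a semilinear heat equation. \emph{J. Funct. Anal.}, 71:142--174.

\bibitem[Brezis et~al.(1996)]{BCMR}
Brezis, H., Cazenave, T., Martel, Y., and Ramiandrisoa, A. (1996). Blow up for
$u_t-\Delta u=g(u)$ revisited. \emph{Adv. Differential Equations}, 1:73--90.

\bibitem[Ceci et~al.(1997)]{CGM}
Ceci, C., Gerardi, A., and Mazliak, L. (1997). Some results about stopping times
of the marked tree space. \emph{Theory Probab. Appl.}, 41:425--435.

\bibitem[Chauvin(1991)]{Ch}
Chauvin, B. (1991). Product martingales and stopping lines for branching Brownian
motion. \emph{Ann. Probab.}, 19:1195--1205.

\bibitem[Claisse(2018)]{Cl}
Claisse, J. (2018). Optimal control of branching diffusion processes: a finite
horizon problem. \emph{Ann. Appl. Probab.}, 28:1--34.

\bibitem[Crandall et~al.(1992)]{CIL}
Crandall, M.~G., Ishii, H., and Lions, P.-L. (1992). User's guide to viscosity
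solutions of second order partial differential equations. \emph{Bull. Amer. Math.
Soc.}, 27:1--67.

\bibitem[El~Karoui(1981)]{EK}
El~Karoui, N. (1981). Les aspects probabilistes du contr\^ole stochastique. In
\emph{Lecture Notes in Math.} 876, pages 73--238. Springer.

\bibitem[Etessami et~al.(2012)]{ESY}
Etessami, K., Stewart, A., and Yannakakis, M. (2012). Polynomial time algorithms
for branching Markov decision processes and probabilistic min(max) polynomial
Bellman equations. arXiv:1202.4798.

\bibitem[Henry-Labord\`ere et~al.(2019)]{HOTTW}
Henry-Labord\`ere, P., Oudjane, N., Tan, X., Touzi, N., and Warin, X. (2019).
Branching diffusion representation of semilinear PDEs and Monte Carlo
approximation. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 55:184--210.

\bibitem[Ikeda et~al.(1968)]{INW}
Ikeda, N., Nagasawa, M., and Watanabe, S. (1968). Branching Markov processes I.
\emph{J. Math. Kyoto Univ.}, 8:233--278.

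\bibitem[Kharroubi and Ocello(2024)]{KO}
Kharroubi, I. and Ocello, A. (2024). Optimal stopping of branching diffusion
processes. arXiv:2401.12811, version dated December 31, 2024.

\bibitem[Kyprianou and Pardo(2012)]{KP}
Kyprianou, A.~E. and Pardo, J.~C. (2012). An optimal stopping problem for
fragmentation processes. \emph{Stochastic Process. Appl.}, 122:1210--1225.

\bibitem[Nisio(1985)]{Ni}
Nisio, M. (1985). Stochastic control related to branching diffusion processes.
\emph{J. Math. Kyoto Univ.}, 25:549--575.

\bibitem[Ocello(2026)]{Oc}
Ocello, A. (2026). Controlled interacting branching diffusion processes: a
viscosity approach. arXiv:2601.11294.

\bibitem[Peskir and Shiryaev(2006)]{PS}
Peskir, G. and Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary
Problems}. Birkh\"auser.

\bibitem[Skorokhod(1964)]{Sk}
Skorokhod, A.~V. (1964). Branching diffusion processes. \emph{Theory Probab.
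Appl.}, 9:445--449.

\bibitem[Stroock and Varadhan(1972)]{SV}
Stroock, D.~W. and Varadhan, S.~R.~S. (1972). On the support of diffusion
processes with applications to the strong maximum principle. In \emph{Proc. Sixth
Berkeley Symp. Math. Statist. Probab.}, volume III, pages 333--359.

\end{thebibliography}

\end{document}
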